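# The Limits of the Multiple-Step Greedy Approach in Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy Iteration with multiple-step lookahead spends more effort on each improvement step in order to take fewer iterations. We determine what this exchange can buy in the worst case. Let $H=1/(1-\gamma)$ be the horizon. We construct a single MDP with $O(\log H)$ states on which every schedule of $h$-greedy and $\kappa$-greedy steps needs a total lookahead of $\Omega(H/\log^4H)$. This holds even when exact policy evaluation is free and the schedule is tuned with full knowledge of the MDP. Hence no such schedule improves on the horizon dependence of Value Iteration by more than logarithmic factors. On the same MDP, a state-dependent $\kappa$ finds the optimal policy with total lookahead $O(\log^2H)$. Lastly, we show that lookahead as deep as the horizon can still require exponentially many iterations in the number of states. Thus the strong polynomiality of Policy Iteration at a fixed contraction coefficient does not extend to its multiple-step versions.

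## 1 Introduction

Policy Iteration (PI) improves a policy by acting greedily with respect to (w.r.t.) its value. Efroni et al. (2018a) studied two deeper improvement steps. The $h$-PI algorithm plans $h$ steps ahead, and the $\kappa$-PI algorithm solves a surrogate MDP with discount factor $\kappa\gamma$. They proved that both terminate within

$$
|\mathcal S|(|\mathcal A|-1)\left\lceil \frac{\log H}{\log(1/\xi)}\right\rceil \tag{1}
$$

iterations. Here $H=1/(1-\gamma)$, and the contraction coefficient is $\xi=\gamma^h$ for $h$-PI and $\xi=\frac{(1-\kappa)\gamma}{1-\kappa\gamma}$ for $\kappa$-PI. In their experiments, an intermediate depth had the lowest total cost. They asked how the depth should be chosen, and proposed to let $\kappa$ depend on the state.

The bound (1) shows no benefit in total cost. It allows about $(H/h)\log H$ iterations per state-action pair, each made of $h$ backups. For every $h$, this is the horizon dependence of Value Iteration (VI). A chain of about $H$ states shows that some such cost is needed when the MDP is large. The chain leaves open, however, that a good depth, or a good sequence of depths, costs only $\mathrm{poly}(|\mathcal S||\mathcal A|)\sqrt H$, or even $\mathrm{poly}(|\mathcal S||\mathcal A|,\log H)$. The known exponential lower bounds for PI were proved for $h=1$ only.

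We begin by ruling this out. We define *runs*, which mix greedy steps of any depths with free exact evaluations, in any order. We then build a binary counter with $O(\log H)$ states on which every run needs a total depth of $\Omega(H/\log^4H)$ (Theorem 5). On this one MDP, (1) is tight up to powers of $\log H$ for all $h$ and $\kappa$ at once. To our knowledge, this is new for ordinary PI as well.

We next turn to a state-dependent $\kappa$. It solves the same MDP in $O(\log H)$ iterations of depth $O(\log H)$ (Theorem 6). It can therefore be exponentially better than every schedule that treats all states alike.

Finally, we examine the factor $\log H$ in (1). For ordinary PI, fixing the contraction coefficient gives a bound that depends only on the size of the MDP (Ye, 2011). Efroni et al. (2018a, Remark 2) noted that their bound retains $\log H$, and not $\log\frac1{1-\xi}$. We show that this is unavoidable. For any fixed $\xi$, both algorithms can take $2^{\Omega(|\mathcal S|)}$ iterations on MDPs with two actions (Theorem 9).

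## 2 Preliminaries

We work with finite MDPs whose transition probabilities may sum to less than one. The missing probability terminates the process. For a deterministic stationary policy $\pi$, let

$$
T^\pi v=r^\pi+P^\pi v,\qquad Tv=\max_\pi T^\pi v,\qquad \mathcal G(v)=\{\pi:T^\pi v=Tv\}.
$$

A $\gamma$-discounted MDP is the case where all rows of $P$ sum to $\gamma$. The *lifetime* of an MDP is the largest expected number of steps before termination, over all policies and starting states. When it is finite, $T^\pi$ and $T$ have unique fixed points $v^\pi$ and $v^*$. The actions of each state are ordered, and algorithms break ties by taking the first maximizer. Action sets can be made equal in size by repeating actions.

The $h$-greedy policies w.r.t. $v$ form the set $\mathcal G(u)$ with $u=T^{h-1}v$. For a function $\kappa:\mathcal S\to[0,1)$, let $u$ be the unique solution of

$$
u=\kappa\,Tu+(1-\kappa)v, \tag{2}
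$$

with component-wise products. We set $T_\kappa v=Tu$ and $\mathcal G_\kappa(v)=\mathcal G(u)$. For constant $\kappa$, these are the definitions of Efroni et al. (2018a), since (2) then expresses the Bellman equation of their surrogate MDP. In both cases we call $u$ the *lookahead vector*. The *depth* of the step is $h$ or $\max_s 1/(1-\kappa(s))$, respectively.

Suppose that $v\le Tv$. The solution of (2) is then the limit of the nondecreasing sequence

$$
u_0=v,\qquad u_{k+1}=\kappa\,Tu_k+(1-\kappa)v. \tag{3}
$$

For both kinds of step, monotonicity gives $v\le u\le Tu\le v^\pi$ for every $\pi\in\mathcal G(u)$.

The following transformation, due to Hoffman and Veinott (Veinott, 1969), turns our examples into discounted MDPs.

**Lemma 1.** *Let an MDP have lifetime at most $H=1/(1-\gamma)$. There is a $\gamma$-discounted MDP with one more state in which all the above operators act identically, up to a positive rescaling of each state's value. In particular, the greedy policies are the same.*

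*Proof.* Let $\tau(s)\le H$ be the largest expected number of steps from $s$. Then $1+\sum_{s'}P(s'|s,a)\tau(s')\le\tau(s)$ for all $a$. Set $\bar r(s,a)=r(s,a)/\tau(s)$ and $\bar P(s'|s,a)=P(s'|s,a)\tau(s')/\tau(s)$. The rows of $\bar P$ sum to at most $1-1/\tau(s)\le\gamma$. Complete them to $\gamma$ with an absorbing state of reward zero. Then $\bar T^\pi(v/\tau)=(T^\pi v)/\tau$ for all $\pi$ and $v$. ∎

## 3 A Lower Bound for All Lookahead Schedules

This section treats all choices of depth together. A *run* from $\pi_0$ starts with the pair $(v,\pi)=(v^{\pi_0},\pi_0)$ and applies any finite sequence of the following operations.

- **Greedy operation**, with any constant $\kappa\in[0,1)$: replace $\pi$ by the $\kappa$-greedy policy w.r.t. $v$, and replace $v$ by $T_\kappa v$. Its *work* is its depth $1/(1-\kappa)$.
- **Evaluation**: replace $v$ by $v^\pi$. Its work is zero.

An iteration of $h$-PI consists of $h$ greedy operations with $\kappa=0$, followed by an evaluation. VI, $\kappa$-VI and $\kappa$-PI are also runs. So is every execution of an adaptive or randomized mixture of these algorithms. Along a run, $v\le T^\pi v$ always holds and $v$ never decreases.

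### 3.1 The Counter MDP

Fix $n\ge2$ and let $\theta=1/(5n)$. For $0\le i<n$, define

$$
g_i=4(n-i),\quad q_i=\frac1{16n2^i},\quad a_i=64n^22^i,\quad w_i=(2i+4)a_i,\quad p_i=\frac{2\theta(g_i+2)}{3w_i}.
$$

Let $W_i=\sum_{l<i}w_l=128n^2\,i\,2^i$. We shall use the relations

$$
w_i=W_i+4a_i,\quad W_{i+1}+a_i\le2w_i,\quad \sum_{l<i}a_l<a_i,\quad \frac{g_i}{q_i}\le a_i,\quad g_i+2\le5n,\quad p_iw_i\le1.
$$

The states are the *bits* $b_0,\dots,b_n$ and the *timers* $z_0,\dots,z_{n-1}$. The state $b_n$ terminates with reward zero. For $i<n$, the *targets* of $b_i$ and $z_i$ are $b_0,\dots,b_n,z_0,\dots,z_{i-1}$. The *bases* of $b_i$ are $b_{i+1},\dots,b_n$. For each target $x$ and each base $b$, we have the following actions.

| State | Action | Reward | Transition |
|---|---|---|---|
| $z_i$ | fast$(x)$ | $g_i$ | to $x$ |
| $z_i$ | slow$(x)$ | $g_i$ | to $x$ with probability $q_i$, otherwise stay |
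| $b_i$ | fast$(b,x)$ | $-w_i/2$ | to $x$ with probability $\theta$, otherwise to $b$ |
| $b_i$ | slow$(b)$ | $p_iw_i$ | to $b$ with probability $p_i$, otherwise stay |

Actions that differ only in their target are ordered as the targets are listed above.

A bit gains a great deal from its slow action, but at a low rate per backup. While a lower timer rises at a higher rate, the bit follows that timer instead. Once a bit takes its slow action and is evaluated, its value jumps. All lower bits and all timers then abandon their slow actions, and their work has to be repeated.

To bound the lifetime, fix a policy and cut its trajectory each time a probability-$\theta$ branch is taken. Within one piece, timers are visited in decreasing order and then bits in increasing order. The expected length of a piece is therefore at most

$$
1+\sum_i\frac1{q_i}+\sum_i\frac1{p_i}\le 1+16n2^n+\frac{5n}4W_n\le163\,n^42^n .
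$$

Another piece follows with probability at most $n\theta=1/5$. Hence the lifetime is at most $210\,n^42^n$.

### 3.2 Patterns and Levels

A *pattern* is a set $D\subseteq\{0,\dots,n\}$ that contains $n$. The bits indexed by $D$ are *set*. The unset bits and all timers are *free*. The lowest set bit is the *leader*, and the first set bit above $b_i$ is its *proper base*. Write

$$
B=\sum_{l\in D,\ l<n}w_l,\qquad B_i=\sum_{l\in D,\ i<l<n}w_l .
$$

Given a vector $u$, define the *level* $\hat u$ of each free state by

$$
u(z_i)=g_i+\hat u(z_i),\qquad u(b_i)=-\frac{w_i}2+(1-\theta)B_i+\theta\,\hat u(b_i).
$$

Consider one backup of $u$ at a free state, using a base of value $B_i$ if the state is $b_i$. The resulting level is

$$
\begin{cases}
u(x) & \text{for a fast action with target }x,\\
(1-q_i)u(z_i)+q_iu(x) & \text{for slow}(x)\text{ at }z_i,\\
(1-p_i)\hat u(b_i)+p_iB_i+g_i+2 & \text{for the slow action at }b_i .
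\end{cases}\tag{4}
$$

Since $\theta\le1/10$, we also have two simple facts.

- **(F1)** If $b_i$ is unset and $\hat u(b_i)\le B_i+w_i$, then $u(b_i)<B_i$.
- **(F2)** If a fast action at $b_i$ has a base of value at most $\beta$ and a target of value at most $\beta+2w_i$, then its backed-up value is at most $\beta$.

Let $\pi_D$ be the policy in which all bits use their proper bases, set bits are slow, and free states are fast with the leader as target. Denote its value by $v_D$. A set bit $b_i$ with $i<n$ has value $B_i+w_i$, the leader has value $B$, and every free state has level $B$.

**Lemma 2 (Reset).** *Let $\kappa:\mathcal S\to[0,1)$. Suppose that $v$ agrees with $v_D$ on the set bits, and that $\hat v(s)\le B-64n^2/(1-\kappa(s))$ at every free state $s$. Then $\mathcal G_\kappa(v)=\{\pi_D\}$ and $T_\kappa v=v_D$.*

*Proof.* Let $u=\kappa v_D+(1-\kappa)v$. All its levels are at most $B-64n^2$, so every timer has value below $B$. An unset bit satisfies $B\le B_i+W_i\le B_i+w_i$, so $u(b_i)<B_i$ by (F1). Thus the leader is the unique best target, and the proper base is the unique best base.

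A set bit satisfies $B\le B_i+2w_i$, so it prefers its slow action by (F2). At a free state, the best fast action gives level $B$. By (4), a slow action gives less than $B$ at a timer, and at most $B-32n^2+5n<B$ at a bit. Hence $\mathcal G(u)=\{\pi_D\}$ and $Tu=v_D$, so $u$ solves (2). ∎

The next lemma is the core of the argument. It controls the bits above $b_j$ regardless of what deep lookahead does to the bits below it. Its proof is in Appendix A.

**Lemma 3.** *Let $0\le j<\min D$, and consider a run from $\pi_D$ with work less than $2^{j+1}$. Say that an evaluation fires if the evaluated policy is slow at $b_j$.*

1. *Before the first firing, $v(b_i)<B_i$ for every unset bit with $i\ge j$.*
2. *Let $D'=D\cup\{j\}$ and $B'=B+w_j$. The first firing produces a vector that agrees with $v_{D'}$ on the set bits of $D'$, and all its levels w.r.t. $D'$ are at most $B'-2a_j$.*

### 3.3 The Work Doubles with Each Bit

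**Lemma 4.** *Let $0\le j\le\min D$. Every run from $\pi_D$ with work less than $2^j$ ends with $v(b_i)<B_i$ for all unset bits with $i\ge j$.*

*Proof.* We use induction on $j$. For $j=0$, the run contains no greedy operation. Then $v=v_D$, and (F1) applies.

Assume the claim for $j$. Let $\min D\ge j+1$, and take a run with work less than $2^{j+1}$. If no evaluation fires, the first part of Lemma 3 gives the claim.

Otherwise, the first firing yields $v(b_j)=B_j+w_j$. By the induction hypothesis, the work spent so far is at least $2^j$, so less than $2^j$ remains. If no greedy operation follows, the second part of Lemma 3 and (F1) give the claim. If one does follow, its depth $d$ satisfies $64n^2d\le2a_j$. By Lemma 2, it leads to the pair $(v_{D'},\pi_{D'})$. We now apply the induction hypothesis to $D'$ and the rest of the run. The numbers $B_i$ with $i>j$ are the same for $D$ and $D'$, which completes the proof. ∎

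**Theorem 5.** *Let $n\ge2$ and $H=1/(1-\gamma)\ge210\,n^42^n$. There exist a $\gamma$-discounted MDP with $2n+2$ states and at most $3n^2$ actions, a policy $\pi_0$, and a state $s$ with the following property. Every run from $\pi_0$ with work less than $2^{n-1}$ ends with a policy $\pi$ that satisfies*

$$
v^*(s)-v^\pi(s)\ \ge\ \tfrac23\big(v^*(s)-v^{\pi_0}(s)\big)\ >\ 0 .
$$

*Proof.* Take the counter MDP with $D=\{n\}$, $\pi_0=\pi_D$ and $s=b_{n-1}$. Append an evaluation to the run, which adds no work. Lemma 4 with $j=n-1$ gives $v^\pi(s)<0$. On the other hand, $v^{\pi_0}(s)=-w_{n-1}/2$ and $v^*(s)\ge w_{n-1}$. This proves the inequality, and Lemma 1 transfers it to a $\gamma$-discounted MDP. ∎

**Remark 1.** Take the largest admissible $n$. The MDP then has $O(\log H)$ states, and every run that solves it has work $\Omega(H/\log^4H)$. In particular, $h$-PI needs $\Omega(H/(h\log^4H))$ iterations and $\kappa$-PI needs $\Omega((1-\kappa)H/\log^4H)$. Both match (1) up to a power of $\log H$.

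**Remark 2.** One may prefer to charge a greedy operation the horizon $1/(1-\kappa\gamma)$ of its surrogate MDP. This is at least $\frac12\min\{1/(1-\kappa),H\}$, so the bound changes by a factor of at most two.

## 4 State-Dependent $\kappa$

Theorem 5 lets the depth vary over time, but each operation uses the same depth in all states. In this section we show that varying it across states can be exponentially more useful.

**Theorem 6.** *In the MDP of Theorem 5, let $\kappa(s)=1-\frac1{2n}$ on the bits and $\kappa(s)=0$ elsewhere. Starting from the same $\pi_0$, $\kappa$-PI reaches an optimal policy within $3n$ iterations. Their total depth is at most $6n^2$.*

*Proof.* By Lemma 1, we may work in the counter MDP. Let $D=\{j+1,\dots,n\}$ with $j\ge0$. We show that two iterations lead from $\pi_D$ to $\pi_{D'}$, where $D'=D\cup\{j\}$.

For $i\le j$, put $\Delta_i=(g_i+2)/\big(1-\kappa(b_i)(1-p_i)\big)$. Since $p_i\le1/(2n)$, we have $6n\le\Delta_i\le10n^2$. Let $u$ equal $v_D$, except that each unset bit $b_i$ has level $B+\kappa(b_i)\Delta_i$. By (F1), these bits have value below $B$. Hence every target has value at most $B+4n$.

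By (4), the slow action of an unset bit gives level $B+\Delta_i$, which beats all its fast actions. Set bits remain slow by (F2). Thus $u$ solves (2). In the new policy, all unset bits and $z_0$ are slow toward the leader, and the other timers are fast toward $z_0$.

After evaluation, $v(b_i)=B+w_i$ for $i\le j$. We measure levels w.r.t. $D'$, with $B'=B+w_j$. The timers have levels at most $B+a_0\le B'-64n^2$. For $i<j$ we have $w_j\ge2w_i$, so

$$
\hat v(b_i)=B'+\frac{\frac32w_i-w_j}{\theta}\le B'-\frac{w_j}{4\theta}\le B'-64n^2\cdot2n .
$$

By Lemma 2, the second iteration produces $\pi_{D'}$.

After $2n$ iterations, all bits are set. From then on, the targets of $b_i$ have value at most $B+a_i\le B_i+2w_i$. By (F2), the bits keep their actions and values, so the lookahead vector is $v$ itself. By induction, after $t\ge1$ further iterations, each of $z_0,\dots,z_{t-1}$ is slow toward its predecessor (the leader, for $z_0$), and the other timers are fast toward $z_{t-1}$. Indeed, at this point $z_t$ has a larger value than all other states, because $g_i$ is positive and decreasing. So $z_t$ turns slow, and the higher timers follow it. For $t=n$, the policy is greedy w.r.t. its own value and is therefore optimal. ∎

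## 5 Lookahead Beyond the Horizon

Theorem 5 gives no information once the depth reaches $H$. In this regime, each iteration reduces the error by a constant factor, and (1) depends on $\gamma$ only through $\log H$. We now show that this factor is needed even when there are only $O(\log\log H)$ states.

### 5.1 A Circuit with Many Scales

Fix $n\ge2$. Let $R_i=2^{2^{n-i}}$, $R=R_0$ and $\delta=16^{-n}/6$. Given an input $x$, set $x_0=x$ and $y_0=1$. For $0\le i<n$, define

$$
x_{i+1}=R_{i+1}\min\{x_i,y_i\},\qquad y_{i+1}=\tfrac12(x_i+y_i).
$$

Then set $\bar x_n=\bar y_n=\frac13(x_n+y_n)$, and for $i=n-1,\dots,0$ define

$$
\bar x_i=\frac{\bar x_{i+1}}{2R_{i+1}}+\frac12\min\Big\{\frac{\bar y_{i+1}}2,\,x_i\Big\},\qquad
\bar y_i=\frac{\bar x_{i+1}}{2R_{i+1}}+\frac12\min\Big\{\frac{\bar y_{i+1}}2,\,y_i\Big\}.
$$

A policy $\pi$ selects one argument in each minimum. This turns the output $\bar x_0$ into an affine function $c_\pi+m_\pi x$ with $c_\pi,m_\pi\ge0$. The output of the circuit is the minimum of these functions.

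**Lemma 7.** *Let $x\in[1/R,1]$, and let $\pi$ select a minimizer in every gate at input $x$. Then $c_\pi+m_\pi x\le x$ and $c_\pi\ge\delta x$.*

*Proof.* Since $R_i=R_{i+1}^2$, induction gives $y_i/x_i\in[1/R_i,R_i]$. In particular, $x_n$ and $y_n$ differ by a factor of at most two, so $\bar x_n\le x_n$ and $\bar y_n\le y_n$. Backward induction then gives $\bar x_i\le x_i$ and $\bar y_i\le y_i$ for all $i$. The case $i=0$ is the first claim.

For a gate $f$, let $c(f)$ be its constant term under $\pi$. We claim that some $f\in\{x_i,y_i\}$ satisfies $c(f)\ge2^{-i}f$. For $i=0$, take $y_0$. If $x_{i+1}$ selects $f$, it inherits the ratio $c(f)/f$. Otherwise $f\ge y_{i+1}$, and $c(y_{i+1})\ge c(f)/2\ge2^{-i-1}y_{i+1}$. Consequently,

$$
c(\bar x_n)=c(\bar y_n)\ge\tfrac162^{-n}\max\{x_n,y_n\}.
$$

Now suppose that $c(\bar x_{i+1})\ge\alpha x_{i+1}$ and $c(\bar y_{i+1})\ge\alpha y_{i+1}$. If $x_i\le y_i$, the first term of $\bar x_i$ gives $c(\bar x_i)\ge\alpha x_i/2$. If $x_i>y_i$, then $\bar y_{i+1}/2<x_i$. The minimum therefore selects $\bar y_{i+1}/2$, and $c(\bar x_i)\ge\alpha y_{i+1}/4\ge\alpha x_i/8$. The same argument applies to $\bar y_i$. After $n$ steps we obtain $c(\bar x_0)\ge\delta x$. ∎

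### 5.2 From the Circuit to an MDP

We describe the MDP in terms of costs, i.e., negated rewards. Its $4n+5$ states are $x_i,y_i,\bar x_i,\bar y_i$ for $0\le i\le n$, and a state $o$. Assign the scale $\sigma=1/(R_1\cdots R_i)$ to $x_i$ and $y_i$. Assign the scale $\sigma=1/(R_1\cdots R_n)=2/R$ to all barred states.

- Each gate $f\notin\{x_0,y_0\}$ is a minimum of at most two linear forms $\sum_{f'}\alpha_{f'}f'$, and it has one action per form. The action moves to $f'$ with probability $\alpha_{f'}\sigma(f)/\sigma(f')$. These probabilities sum to at most one, and the remainder leads to $o$.
- The state $y_0$ costs $1$ and moves to $o$. All other costs are zero.
- The state $o$ terminates with probability $2/(R+2)$, and otherwise moves to $\bar x_0$.
- The state $x_0$ terminates with probability $2/H$, moves to $o$ with probability $2/H$, and otherwise stays.

We assume that $H\ge R^{20}$. Under any policy, the expected time until the process terminates or hits $x_0$ is at most $(2n+3)(2+R/2)\le R^2$. Each sojourn at $x_0$ ends in termination with probability $1/2$. Hence all expected costs are at most $2R^2$, and the lifetime is at most $2R^2+H/2\le H$.

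Fix $\pi$, and stop the process at $x_0$ with a terminal cost $\epsilon$. Let $J$ be the resulting cost. By induction over the gates, $J(f)-J(o)$ equals $\sigma(f)$ times the value of $f$ under $\pi$ at input $\epsilon-J(o)$. The equation at $o$ then reads $J(o)=c_\pi+m_\pi(\epsilon-J(o))$. Thus $J(o)$ equals

$$
F_\pi(\epsilon)=\frac{c_\pi+m_\pi\epsilon}{1+m_\pi}.
$$

Let $F=\min_\pi F_\pi$. In the full MDP, the cost $E_\pi$ of $\pi$ from $x_0$ satisfies

$$
2E_\pi=F_\pi(E_\pi)\ge F_\pi(0). \tag{5}
$$

**Lemma 8.** *Let $\epsilon\in[4/R,1]$. Then $F(\epsilon)\le\epsilon/2$. Moreover, every $\pi'$ with $F_{\pi'}(\epsilon)\le F(\epsilon)+\delta\epsilon/16$ satisfies $F_{\pi'}(0)\ge\delta\epsilon/16$.*

*Proof.* Let $\chi(x)$ be the output of the circuit, and let $e\in[2/R,1]$. By Lemma 7 and continuity, some $x\in[e/2,e]$ satisfies $x+\chi(x)=e$. For every $\pi$,

$$
(1+m_\pi)\big(F_\pi(e)-\chi(x)\big)=c_\pi+m_\pi x-\chi(x)\ge0,
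$$

with equality for the policy of Lemma 7. Hence $F(e)=\chi(x)\le e/2$. The minimizing policy has $m_\pi\le1$ and $c_\pi\ge\delta e/2$, so $F_\pi(0)\ge\delta e/4$.

Taking $e=\epsilon$ gives the first claim. For the second, let $\pi$ be the minimizer obtained for $e=\epsilon/2$. Since $F_\pi$ and $F_{\pi'}$ are affine,

$$
F_{\pi'}(0)=2F_{\pi'}(\tfrac\epsilon2)-F_{\pi'}(\epsilon)\ge2F_\pi(\tfrac\epsilon2)-F_\pi(\epsilon)-\frac{\delta\epsilon}{16}=F_\pi(0)-\frac{\delta\epsilon}{16}\ge\frac{\delta\epsilon}{16}. \qquad∎
$$

**Theorem 9.** *Let $n\ge2$ and $\log_2H\ge20\cdot2^n$. There exist a $\gamma$-discounted MDP with $4n+6$ states and two actions, and a policy $\pi_0$, with the following property. Let each $\pi_{k+1}$ be $h_k$-greedy or $\kappa_k$-greedy w.r.t. $v^{\pi_k}$, where $\kappa_k$ is a constant. Suppose that this step has depth at least $\sqrt H$ and contraction coefficient $\xi_k$. If $\pi_K$ is optimal, then*

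$$
(K+1)(4n+10)+5\sum_{k<K}\log_2\frac1{\xi_k}\ \ge\ 2^n .
$$

*This holds for any tie-breaking rule.*

*Proof.* By Lemma 1, we may work in the MDP above. Write $E_k=E_{\pi_k}$. Let $\pi_0$ be the policy of Lemma 7 for $x=1$. By (5), $E_0=c_{\pi_0}/(2+m_{\pi_0})\in[\delta/4,1]$. Consider step $k$. Let $d$ be its depth, $u$ its lookahead vector, and $\epsilon=-u(x_0)$. Note that $\epsilon\le E_k\le1$.

We first bound $\epsilon$ from below. Costs are nonnegative, and $x_0$ stays with probability $1-4/H\ge\gamma^5$. An $h$-greedy step therefore has $\epsilon\ge\gamma^{5h}E_k$. For a $\kappa$-greedy step, (2) gives $\epsilon\ge\kappa(1-4/H)\epsilon+(1-\kappa)E_k$, so $\epsilon\ge\frac{1-\kappa}{4(1-\kappa\gamma)}E_k$. In both cases,

$$
\epsilon\ge\xi_k^5E_k/4. \tag{6}
$$

We next bound the residual $\beta=\|Tu-u\|_\infty$. For a $\kappa$-greedy step, $Tu-u=(1-\kappa)(Tu-v^{\pi_k})\le2R^2/d$. For an $h$-greedy step, the successive increments of VI are nonnegative. Their max norms are nonincreasing and sum to at most $2R^2(4n+5)\le2R^3$. In both cases, $\beta\le2R^3/d\le2R^{-7}$.

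We have $T^{\pi_{k+1}}u\ge u$, and $T^\pi u\le u+\beta$ for all $\pi$. Summing these inequalities along the stopped process gives

$$
F_{\pi_{k+1}}(\epsilon)\le-u(o)\le F(\epsilon)+R^2\beta .
$$

Suppose that $\epsilon\ge4/R$. Since $\delta\ge R^{-2}/6$ and $R\ge16$, we get $R^2\beta\le2R^{-5}\le\delta\epsilon/16$. Lemma 8, (5) and (6) then yield

$$
E_{k+1}\ge\frac{\delta\epsilon}{32}\ge\frac{\delta\xi_k^5}{128}E_k . \tag{7}
$$

Let $\rho=\frac\delta4\prod_{k<K}\frac{\delta\xi_k^5}{128}$, and assume that $\rho\ge4/R$. By induction using (6) and (7), every step has $\epsilon\ge4/R$, and $E_K\ge4/R$. An optimal $\pi_K$ satisfies $2E_K=F(E_K)$, while Lemma 8 gives $F(E_K)\le E_K/2$. This is a contradiction, so $\rho<4/R$. Taking logarithms and using $\log_2(1/\delta)\le4n+3$ proves the claim. ∎

**Remark 3.** Take the largest admissible $n$, so that $2^n>\frac1{40}\log_2H$. For $\xi\le1/2$, the depth condition holds automatically. Both $h$-PI and $\kappa$-PI then need at least

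$$
\frac{\log_2H}{40\,\big(4n+10+5\log_2(1/\xi)\big)}-1
$$

iterations. For fixed $\xi$, this is $2^{\Omega(|\mathcal S|)}$, and it is within a factor $O(|\mathcal S|^2)$ of (1). The count remains exponential for $h=\lceil2^{n/2}H\rceil$. The instance uses numbers with exponentially many bits in $n$, which (1) shows to be necessary for $\gamma$.

## 6 Relation to Existing Works

The upper bounds for PI at a fixed discount factor are due to Ye (2011), Hansen et al. (2013) and Scherrer (2016). The bound (1) extends the last of these. Later work treated online and approximate multiple-step greedy methods (Efroni et al., 2018b; Tomar et al., 2020) and partial evaluation (Efroni et al., 2019). Rosenberg et al. (2023) chose the depth state by state in order to reach a prescribed contraction at a lower cost. Theorem 6 shows that state dependence can beat even the best uniform schedule exponentially.

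Exponential lower bounds for 1-step PI go back to Friedmann (2009) for parity games and Fearnley (2010) for MDPs. Hollanders et al. (2012) extended the latter to discounting. Zhong and Ye (2026) recently obtained such a bound for deterministic MDPs. In terms of the horizon, the count they prove is $H^c$ for a small constant $c$. The idea of a binary counter whose bits are distracted by a lane of small improvements comes from Friedmann and Fearnley. Our additions are timers that work at every lookahead depth, and the invariant of Appendix A, which replaces the exact tracking of policies. Together they give the optimal exponent of $H$ for all schedules. Unlike the MDP of Zhong and Ye, ours is stochastic.

Goyal and Grand-Clément (2023) proved a lower bound for first-order methods, with a number of states that grows linearly in the number of iterations. Theorem 5 concerns exponentially smaller MDPs. These are easy for linear programming methods, whose cost is logarithmic in $H$ (Ye, 2005; Graur et al., 2026). The obstruction is thus specific to greedy improvement.

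The first half of the circuit in Section 5, which alternates minima and sums with doubly exponential constants, follows Allamigeon et al. (2018). A recent preprint (arXiv:2612.34243) shows that the linear programs of MDPs can have exponential straight line complexity, which is the analogous obstruction for interior point methods. The second half of our circuit keeps the slope of the output bounded, and its constant term comparable to the input, at every scale. This is the property that slows down PI.

## 7 Discussion and Future Work

We showed that the bounds of Efroni et al. (2018a) describe the true worst-case dependence of multiple-step greedy PI on the horizon and the depth. Below the horizon, deeper lookahead reduces the number of iterations at best proportionally, up to logarithmic factors, and varying it over time does not help. Beyond the horizon, the factor $\log H$ remains. The savings observed in practice must therefore come from the structure of the problem, from logarithmic factors, or from features that runs do not capture.

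One such feature is a state-dependent depth. In Theorem 6, the function $\kappa$ was chosen with knowledge of the MDP. We do not know whether a simple rule for choosing it achieves total depth $\mathrm{poly}(|\mathcal S||\mathcal A|,\log H)$ on all MDPs. Our results also do not cover soft policy updates, or schedules that mix partial and exact evaluation. Finally, Theorems 5 and 9 use different MDPs. It remains open whether the full product $(H/h)\log H$ can be forced on an MDP whose size is polylogarithmic in that product, for every $h$.

## Appendix A: Proof of Lemma 3

Let $X=\{b_i:i<j\text{ or }i\in D\}\cup\{z_i:i<j\}$ and $\phi(u)=\max_{x\in X}u(x)$. We call the free states of index greater than $j$ *followers*. Let $\mathcal K_t$ be the closed set of vectors $u\ge v_D$ that agree with $v_D$ on the set bits and satisfy

$$
u(b_i)\le B+W_j-W_i\quad(i<j),\qquad u(z_i)\le B+W_j+\sum_{l\le i}a_l\quad(i\le j), \tag{8}
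$$

$$
\hat u(f)\le\hat u(z_j)+1\ \text{ for every follower }f,\qquad \hat u(z_j)\le\hat u(b_j), \tag{9}
$$

$$
\hat u(b_j)\le\phi(u)+5nt. \tag{10}
$$

Clearly $v_D\in\mathcal K_0$. We show that, before the first firing, $v\in\mathcal K_t$, where $t$ is the work spent so far.

**One backup.** Let $u\in\mathcal K_t$ with $t<2^{j+1}$. Put $u'=Tu$ and $\psi=\max\{\phi(u),u(z_j)\}$. By (8), $\phi(u)\le B+W_j+a_j$ and $\psi\le B+w_j$. Since $5nt+1\le a_j$, all levels in (9) are at most $B+w_j$. Every unset bit with $i\ge j$ has $B+w_j\le B_i+w_i$, so (F1) gives

$$
u(b_i)<B_i\le B. \tag{11}
$$

These bits are therefore never best targets or best bases. For every bit with $j\le i<n$, the proper base is the unique best base. For $i>j$, (9) gives $u(z_i)\le u(z_j)-3$. Thus the best target has value $\phi(u)$ at index $j$, and value $\psi$ at all higher indices. We now go over the states.

*Set bits.* We have $\psi\le B+w_j\le B_i+W_{i+1}\le B_i+2w_i$. By (F2), they remain slow and keep their values.

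*Followers.* A fast action gives level $\psi$. By (4), a slow action gives less at a timer. At a bit, $\hat u(b_i)\ge B_i$, so the slow action gives at most $\hat u(b_i)+g_i+2\le u(z_j)-1$. Hence every follower is fast, its target is in $X\cup\{z_j\}$, and its new level is $\psi$.

*The timer $z_j$.* By (4), $\hat u'(z_j)=\psi-q_j\max\{u(z_j)-\phi(u),0\}$. By (9) and (10), $u(z_j)-\phi(u)\le4n+10n2^j\le1/q_j$. Hence $\psi-1\le\hat u'(z_j)\le\psi$.

*The bit $b_j$.* Since $0\le p_j(\hat u(b_j)-B)\le p_jw_j\le1$, we have

$$
\hat u'(b_j)=\max\{\phi(u),\ \hat u(b_j)+g\}\quad\text{for some }g\in[g_j+1,\,g_j+2]. \tag{12}
$$

By (9), this is at least $\psi$. By (10), it is at most $\phi(u)+5n(t+1)$.

*The states in (8).* A target of index-$i$ states, for $i\le j$, has value at most $B+W_j+\sum_{l<i}a_l$. Since $g_i\le q_ia_i$, every action of $z_i$ preserves its bound. For $i<j$, the bases of $b_i$ have value at most $\beta=B+W_j-W_{i+1}$, and its targets have value at most $\beta+W_{i+1}+a_i\le\beta+2w_i$. So its fast actions give at most $\beta$, by (F2). Its slow actions give at most $\beta+w_i$, which is its bound in (8).

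In summary, $u'$ agrees with $v_D$ on the set bits, satisfies (8) and (9), and has $\hat u'(b_j)\le\phi(u)+5n(t+1)$.

**A greedy operation.** Let $v\in\mathcal K_t$ and $d=1/(1-\kappa)$, with $t+d<2^{j+1}$. We claim that all iterates of (3) lie in $\mathcal K_{t+d-1}$. Conditions (8) and (9) are linear, so they pass to the convex combination $u_{k+1}$. This is where we use that $\kappa$ is constant. For (10), the inequalities $v\le u_k\le u_{k+1}$ and the identity $\kappa d=d-1$ give

$$
\hat u_{k+1}(b_j)\le\kappa\big(\phi(u_k)+5n(t+d)\big)+(1-\kappa)\big(\phi(v)+5nt\big)\le\phi(u_{k+1})+5n(t+d-1).
$$

Hence the lookahead vector $u$ lies in $\mathcal K_{t+d-1}$. Since $Tu\ge u$, one more backup gives $T_\kappa v\in\mathcal K_{t+d}$.

**An evaluation.** Evaluating the initial policy changes nothing. Any later policy $\pi$ is greedy w.r.t. a vector $u$ as above. By (11), $\pi$ never leaves $X\cup\{z_j\}$. On this set, $T^\pi$ preserves (8) and the values of the set bits, by the computation above. Iterating $T^\pi$ from $u$ shows that $v^\pi$ has both properties.

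Suppose that $\pi$ is fast at $b_j$. Then (12) and (9) give $\phi(u)\ge u(z_j)+1$. So $z_j$ is fast as well, and it is not a best target of any state. The states $b_j$, $z_j$ and all followers have the same set of best targets. By the tie-breaking rule, they choose the same $x\in X$. In $v^\pi$, all their levels equal $v^\pi(x)\le\phi(v^\pi)$. Thus $v^\pi\in\mathcal K_0$. Together with (11), this proves the first part of the lemma.

Suppose instead that $\pi$ is slow at $b_j$. Then $v^\pi(b_j)=B+w_j=B'$. By (8), all states in $X\cup\{z_j\}$ have value at most $B+W_j+2a_j=B'-2a_j$. This bounds the levels of the followers and of all timers, and these levels are the same w.r.t. $D$ and $D'$. Finally, for $i<j$, (8) gives $v^\pi(b_i)\le B'-4a_j-W_i$. The level of this bit w.r.t. $D'$ therefore satisfies

$$
\theta\big(\hat v^\pi(b_i)-B'\big)\le\frac{w_i}2-4a_j-W_i\le-2a_j .
$$

Since $\theta\le1$, the second part follows. ∎
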